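# A SMOOTHING MAJORIZATION METHOD THAT PASSES THE NUCLEAR NORM PHASE TRANSITION FOR GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a smoothing majorization method for l₂-l_p matrix minimization needs fewer Gaussian measurements than nuclear norm minimization. Fix an $m\times n$ matrix of rank $r$, with $m\le n$ and arbitrary singular values. If $r/n$ is sufficiently small, then with high probability the method converges linearly to this matrix from $(1+\eta)(1+\kappa_p)\,r(\sqrt m+\sqrt n)^2$ measurements. Here $\eta>0$ is any fixed number, $\kappa_p\le p^2$, and $\kappa_p\le1/49$ for $p\le1/2$. For square matrices and $p\le1/2$, about $4.1rn$ measurements therefore suffice, whereas the nuclear norm needs about $6rn$. For $m=o(n)$ and the logarithmic penalty $p=0$, the bound asymptotically equals the number of degrees of freedom. We also show that for every $p<1$, for $r/m$ bounded away from one and for $n$ large, there is a band of measurement counts of width proportional to $rn$ in which the method succeeds and the nuclear norm fails. The starting matrix is arbitrary, provided that the smoothing parameter starts large and decreases slowly.

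**Key Words.** Low rank problem, l₂-l_p minimization, majorization method, smoothing method, phase transition, global convergence.

## 1. Introduction

The low rank recovery problem asks for a matrix $M\in\mathcal M_{m\times n}$ of rank $r\le m\le n$, given $q$ linear measurements $b=\mathcal A(M)$. Its standard convex model [2] is

$$\text{minimize }\ \|X\|_*\quad\text{subject to }\ \mathcal A(X)=b. \tag{1.1}$$

For Gaussian measurements, the number needed by (1.1) is known precisely [3, 4]. Let $G'$ be an $(m-r)\times(n-r)$ standard Gaussian matrix, and put

$$q_*:=\min_{\lambda\ge0}\Big\{r(m+n-r)+r\lambda^2+\mathbb E\sum_i(\sigma_i(G')-\lambda)_+^2\Big\}. \tag{1.2}$$

For any fixed $c>0$, with probability tending to one as $n\to\infty$, Problem (1.1) recovers $M$ if $q\ge q_*+crn$ and fails if $q\le q_*-crn$ [3, Sections 4 and 7]. When $r/m\to0$, one has $q_*\sim r(\sqrt m+\sqrt n)^2+r(m+n)$; see [5]. This is two to three times the number $r(m+n-r)$ of degrees of freedom.

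The hope of reducing this overhead motivates the l₂-l_p model

$$(\mathbf P)\qquad\text{minimize }\ \frac12\|\mathcal A(X)-b\|_2^2+\frac\tau p\|X\|_p^p,\qquad \|X\|_p^p:=\sum_{i=1}^m\sigma_i^p(X),$$

with $0<p<1$. Lu, Zhang and Wu [1] proposed to smooth the penalty, minimize a quadratic majorization, and drive the smoothing parameter to zero. Their analysis concerns a necessary optimality condition. Their experiments compare favorably with nuclear norm solvers and show little dependence on $p$. It remained to be seen whether such a method provably recovers a matrix that the convex model cannot recover from the same data.

Recovery results for global minimizers of $\|\cdot\|_p^p$, such as [6], do not say how to find them. Reweighted least squares methods [7, 8, 9] perform well with few measurements, but their analyses use null space or restricted isometry hypotheses, and convergence to $M$ for $p<1$ is local or conditional. The recent analysis [10] concerns $p=1$. Guarantees for rank-constrained methods, such as [11, 12], use restricted isometries or sample bounds with unspecified constants. None of these results gives an algorithmic guarantee below $q_*$.

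The closest results on thresholds concern other algorithms. Romanov and Gavish [13] found empirically that approximate message passing with a nonconvex shrinker nearly reaches the degrees of freedom. A rigorous state evolution for Lipschitz matrix denoisers is given in [14]. For sparse vectors, nonconvex message passing is studied in [15, 16], and two-step reweighted l₁ minimization improves the l₁ threshold for certain amplitude distributions [17].

In this paper we answer the question for a method of the type in [1], with a different smoothing function and a geometric schedule for the parameters. For a fixed $M$ and Gaussian $\mathcal A$, we prove linear convergence to $M$ with high probability in each of the following cases.

- The ratio $r/n$ is small in terms of $p$ and $\eta$, and $q\ge(1+\eta)(1+\kappa_p)r(\sqrt m+\sqrt n)^2$ (Theorem 5.1).
- The rank satisfies $r\le(1-\nu)m$, $n$ is large, and $q\ge q_*-c_0rn$, where $c_0>0$ is a small constant depending on $p$ and $\nu$ (Theorem 5.2).

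The table gives the leading terms for $r=o(m)$. The two middle columns are sufficient numbers of measurements.

| shape | degrees of freedom | $p=0$ | $0<p\le1/2$ | nuclear norm |
|---|---|---|---|---|
| $m=n$ | $2rn$ | $4rn$ | $4.09rn$ | $6rn$ |
| $m=o(n)$ | $rn$ | $rn$ | $1.03rn$ | $2rn$ |

To our knowledge, this is the first proof that a descent method for the Schatten-$p$ penalty passes the nuclear norm transition. The method does not need the rank, and the bounds do not involve the condition number. It is stable under arbitrary measurement errors. Its noiseless version also tolerates adversarially chosen additional measurements.

The proof shows that a ball around $M$, with radius proportional to the smoothing parameter, traps the iterates as it shrinks. Related distance estimates appear for weakly convex vector penalties under a null space property [18] and for graduated smoothing under restricted isometry conditions [19]. The new ingredients here are the inequalities of Theorem 2.1, Lemma 3.2 and Theorem 3.2, which are accurate enough to work where the convex model fails.

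Section 2 derives lower bounds for Gaussian operators. Section 3 studies the smoothing function and establishes the trapping inequality. Section 4 presents the method and a deterministic convergence theorem. Section 5 contains the recovery theorems, and Section 6 concludes. Three computations are placed in the appendices.

## 2. Lower Bound Analysis

The space $\mathcal M_{m\times n}$ carries the trace inner product. We write $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Throughout, $1\le r\le m\le n$, and $M$ is a fixed matrix of rank at most $r$. Choose orthogonal projectors $P_U,P_V$ of rank $r$ with $M=P_UMP_V$, and set $Q_U:=I-P_U$ and $Q_V:=I-P_V$.

The operator $\mathcal A(X)=(\langle A_1,X\rangle,\dots,\langle A_q,X\rangle)^T$ is called *Gaussian* if all entries of the $A_i$ are independent $N(0,1/q)$ variables. The letter $G$ denotes an $m\times n$ matrix with independent $N(0,1)$ entries. Any $k\times l$ standard Gaussian matrix $\Gamma$ satisfies [20]

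$$\mathbb E\|\Gamma\|\le\sqrt k+\sqrt l,\qquad \mathbb P\{\|\Gamma\|>\sqrt k+\sqrt l+y\}\le e^{-y^2/2}\quad(y\ge0). \tag{2.1}$$

We start with a standard consequence of Gordon's comparison theorem.

**Lemma 2.1** *Let $\mathcal A$ be Gaussian, let $N:\mathcal M_{m\times n}\to\mathbb R$ be continuous and positively homogeneous, and put*

$$\omega(N):=\mathbb E\max_{\|H\|_F=1}\{\langle G,H\rangle-N(H)\}.$$

*Let $0<q_0\le q$ and $y\ge0$. With probability at least $1-e^{-y^2/2}$, every $H$ satisfies*

$$N(H)\ge(\sqrt{q_0}-1-\omega(N)-y)\|H\|_F-\sqrt{q_0}\,\|\mathcal A(H)\|_2. \tag{2.2}$$

**Proof.** Let $g_0\in\mathbb R$ and $g\in\mathbb R^q$ be standard Gaussian and independent of everything else. Gordon's theorem [21] states that

$$\min_{\|H\|_F=1}\{\sqrt q\|\mathcal A(H)\|_2+g_0+N(H)\}$$

stochastically dominates $\min_{\|H\|_F=1}\{\|g\|_2-\langle G,H\rangle+N(H)\}$. Since $\mathbb Eg_0=0$ and $\mathbb E\|g\|_2\ge\sqrt q-1$, the first minimum with $g_0$ removed has expectation at least $\sqrt q-1-\omega(N)$. It is a 1-Lipschitz function of the entries of $\sqrt q\,\mathcal A$. By Gaussian concentration, with the stated probability every unit $H$ satisfies

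$$N(H)+1+\omega(N)+y\ge\sqrt q\,(1-\|\mathcal A(H)\|_2).$$

The left side is nonnegative, because $\omega(N)\ge\mathbb E\langle G,H\rangle-N(H)=-N(H)$. Hence $\sqrt q$ may be replaced by $\sqrt{q_0}$, and homogeneity gives (2.2). □

The next lemma splits a Gaussian matrix, whose norm is about $\sqrt n+\sqrt m$, into pieces with norms about $\sqrt n$ and $\sqrt m$. Each piece annihilates one singular space of $M$. The proof is a block, two-sided variant of the classical bidiagonalization of Gaussian matrices [22].

**Lemma 2.2** *Let $n\ge2$ and*

$$\alpha_1:=\sqrt n+\sqrt r+4\sqrt{\log n},\qquad \alpha_2:=\sqrt m+3\sqrt r+8\sqrt{\log n}.$$

*With probability at least $1-3n^{-7}$, there is a decomposition*

$$G=P_UGP_V+G_1+G_2,\qquad G_1P_V=0,\quad P_UG_2=0,\quad \|G_1\|\le\alpha_1,\quad\|G_2\|\le\alpha_2.$$

**Proof.** We construct mutually orthogonal subspaces $E_0,E_1,\dots$ of $\mathbb R^m$ and $F_0,F_1,\dots$ of $\mathbb R^n$, starting with the ranges $E_0$ of $P_U$ and $F_0$ of $P_V$. Write

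$$E^j:=(E_0\oplus\dots\oplus E_j)^\perp,\qquad F^j:=(F_0\oplus\dots\oplus F_j)^\perp .$$

At step $j$, expose the three blocks

$$D_j:=P_{E_j}GP_{F_j},\qquad B_j:=P_{E_j}GP_{F^j},\qquad C_j:=P_{E^j}GP_{F_j}.$$

As a measurable function of the exposed blocks, choose $F_{j+1}\subset F^j$ of dimension $\min\{r,\dim F^j\}$ containing the row space of $B_j$. Similarly, choose $E_{j+1}\subset E^j$ of dimension $\min\{r,\dim E^j\}$ containing the column space of $C_j$.

By induction, the unexposed block $P_{E^j}GP_{F^j}$ is conditionally standard Gaussian on $E^j\otimes F^j$. Thus the three blocks of each step are standard Gaussian given the preceding steps. Both spaces are exhausted after at most $n$ steps, and $G$ is the sum of the exposed blocks.

Apply (2.1) with $y=4\sqrt{\log n}$. With probability at least $1-3n^{-7}$, all $j$ satisfy

$$\|B_j\|\le\sqrt n+\sqrt r+y,\qquad\|C_j\|\le\sqrt m+\sqrt r+y,\qquad\|D_j\|\le2\sqrt r+y.$$

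Since $B_j=P_{E_j}GP_{F_{j+1}}$, the $B_j$ have mutually orthogonal row spaces and mutually orthogonal column spaces. Therefore $\|\sum_jB_j\|=\max_j\|B_j\|$. The same holds for the $C_j$ and for the $D_j$. Take $G_1:=\sum_{j\ge0}B_j$ and $G_2:=\sum_{j\ge0}C_j+\sum_{j\ge1}D_j$. □

Define

$$L(H):=\max\{\|HQ_V\|_*,\ \|Q_UH\|_*\}.$$

**Theorem 2.1** *Let $0<a<K$. There is $c_0=c_0(a,K)>0$ with the following property. If $\mathcal A$ is Gaussian, $r\le c_0n$ and $q\ge K^2r(\sqrt m+\sqrt n)^2$, then with probability at least $1-e^{-c_0rn}$,*

$$L(H)\ge a\sqrt r\,\|H\|_F-K\sqrt r\,\|\mathcal A(H)\|_2\qquad\text{for all }H. \tag{2.3}$$

**Proof.** Define $\delta>0$ by $(K-3\delta)/(1+5\delta)=a$. Choose $c_0\le\delta^2/2$ so small that $n\ge1/c_0$ implies $n\ge2$ and $12\sqrt{\log n}\le\delta\sqrt n$. Put $S:=\sqrt m+\sqrt n$. The hypothesis $r\le c_0n$ gives

$$S\le\alpha_1+\alpha_2\le(1+5\delta)S,\qquad r+2\le2\delta\sqrt{rn}. \tag{2.4}$$

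Let $N(H):=\alpha_1\|HQ_V\|_*+\alpha_2\|Q_UH\|_*$. On the event of Lemma 2.2, every unit $H$ satisfies $\langle G,H\rangle-N(H)\le\|P_UGP_V\|_F$. Outside this event, the same quantity is at most $\|G\|_F$. By the Cauchy–Schwarz inequality,

$$\omega(N)\le r+\sqrt{3mn\cdot n^{-7}}\le r+1.$$

Lemma 2.1 with $q_0=K^2rS^2$ and $y=\delta\sqrt{rn}$ now yields

$$(\alpha_1+\alpha_2)L(H)\ge N(H)\ge(K-3\delta)\sqrt r\,S\|H\|_F-K\sqrt r\,S\|\mathcal A(H)\|_2.$$

Divide by $\alpha_1+\alpha_2$ and use (2.4). □

## 3. The Smoothing Function

### 3.1 Differential properties

Fix $p\in[0,1)$ and $\zeta\in(0,1]$. For $\epsilon>0$ define

$$f_\epsilon(\sigma):=\int_0^\sigma\min\Big\{1,\frac t{\zeta\epsilon}\Big\}\Big(\frac{t+\sqrt{t^2+\epsilon^2}}2\Big)^{p-1}dt,\qquad \Phi(\epsilon,X):=\sum_{i=1}^mf_\epsilon(\sigma_i(X)).$$

The expression in parentheses is the Chen–Harker–Kanzow–Smale smoothing of $\max\{t,0\}$. As $\epsilon\downarrow0$, the integrand increases to $t^{p-1}$. Thus $\Phi(\epsilon,X)$ increases to $\|X\|_p^p/p$ when $p>0$. The case $p=0$ is a smoothed logarithmic penalty.

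For a function $g$ with $g(0)=0$ and a singular value decomposition $X=\sum_{i=1}^m\sigma_iu_iv_i^T$, write $g[X]:=\sum_ig(\sigma_i)u_iv_i^T$. Put

$$\varphi(x):=(x+\sqrt{x^2+1})^{p-1},\qquad g_\epsilon(\sigma):=\min\Big\{1,\frac\sigma{\zeta\epsilon}\Big\}\varphi(\sigma/\epsilon),\qquad Z(\epsilon,X):=g_\epsilon[X].$$

The function $\varphi(x)=\exp(-(1-p)\operatorname{arsinh}x)$ is positive, decreasing, convex and 1-Lipschitz on $[0,\infty)$, with $\varphi(0)=1$. Consequently,

$$0\le g_\epsilon(\sigma)\le\varphi(\sigma/\epsilon)\le1,\qquad \sigma\big(\varphi(\sigma/\epsilon)-g_\epsilon(\sigma)\big)\le\zeta\epsilon/4. \tag{3.1}$$

**Lemma 3.1** *(1) If $g$ is $\ell$-Lipschitz and $g(0)=0$, then $\|g[X]-g[Y]\|_F\le\ell\|X-Y\|_F$.*

*(2) The function $\Phi(\epsilon,\cdot)$ is differentiable, with gradient $(\epsilon/2)^{p-1}Z(\epsilon,X)$. This gradient is Lipschitz with constant $(\epsilon/2)^{p-1}/(\zeta\epsilon)$.*

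**Proof.** As in [1], let $\Xi(X):=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$.

(1) The odd extension of $g$ is $\ell$-Lipschitz, and $g(\Xi(X))=\Xi(g[X])$. For symmetric matrices $S,T$ with orthonormal eigenpairs $(\lambda_i,s_i)$ and $(\mu_j,t_j)$,

$$\|g(S)-g(T)\|_F^2=\sum_{i,j}(g(\lambda_i)-g(\mu_j))^2\langle s_i,t_j\rangle^2\le\ell^2\|S-T\|_F^2.$$

Apply this to $\Xi(X)$ and $\Xi(Y)$.

(2) The function $t\mapsto f_\epsilon(|t|)$ is continuously differentiable, and $\Phi(\epsilon,X)=\frac12\operatorname{trace}f_\epsilon(|\Xi(X)|)$. The derivative formula for spectral functions [23] gives the gradient $f_\epsilon'[X]$, where $f_\epsilon'=(\epsilon/2)^{p-1}g_\epsilon$. Since $-1/\epsilon\le g_\epsilon'\le1/(\zeta\epsilon)$ almost everywhere, part (1) applies. □

### 3.2 The trapping inequality

We now bound the derivative of the penalty in the direction $X-M$ from below. For $x\ge0$ let

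$$h_p(x):=\varphi\Big(\frac x{2(1-p)}\Big).$$

Define $t_p(x)\in(0,1]$ and $\kappa_p$ by

$$t_p(x)+\frac1{t_p(x)}=x+2h_p(x),\qquad \kappa_p:=\sup_{x\ge0}\big(h_p(x)-t_p(x)\big)^2. \tag{3.2}$$

Appendix A shows that $t_p$ is well defined and that

$$\kappa_p\le p^2\quad(0\le p<1),\qquad \kappa_p\le1/49\quad(0\le p\le1/2). \tag{3.3}$$

**Lemma 3.2** *Let $\epsilon>0$ and $s:=\epsilon/(2(1-p))$. For every $X$, the matrix $H:=X-M$ satisfies*

$$\langle Z(\epsilon,X),H\rangle\ge L(H)-\frac{\|H\|_F^2}{2s}-\frac{(1+\kappa_p)rs}2-\frac{m\zeta\epsilon}4. \tag{3.4}$$

**Proof.** Both sides are homogeneous of degree one in $(X,M,\epsilon)$, so we may take $s=1$. Write $X=\sum_{i=1}^mx_iu_iv_i^T$ and $Z:=Z(\epsilon,X)=\sum_iz_iu_iv_i^T$. Put

$$h_i:=h_p(x_i)=\varphi(x_i/\epsilon),\qquad t_i:=t_p(x_i),\qquad c_i:=\|P_Vv_i\|_2.$$

The $v_i$ are orthonormal, so $\sum_ic_i^2\le r$. Since $M=MP_V$,

$$2\langle X+Z,M\rangle\le\sum_i2(x_i+z_i)c_i\|M^Tu_i\|_2\le\|M\|_F^2+\sum_i(x_i+z_i)^2c_i^2.$$

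Together with (3.1), this gives

$$\begin{aligned}\|H\|_F^2+2\langle Z,H\rangle&=\sum_i(x_i^2+2x_iz_i)+\|M\|_F^2-2\langle X+Z,M\rangle\\&\ge\sum_i\big(x_i^2+2x_ih_i-(x_i+h_i)^2c_i^2\big)-\frac{m\zeta\epsilon}2.\end{aligned} \tag{3.5}$$

On the other hand, $HQ_V=XQ_V$. The triangle inequality and (3.2) imply

$$2\|HQ_V\|_*\le\sum_i2x_i\sqrt{1-c_i^2}\le\sum_ix_i\Big(t_i+\frac{1-c_i^2}{t_i}\Big)=\sum_i\Big(x_i^2+2x_ih_i-\frac{x_i}{t_i}c_i^2\Big). \tag{3.6}$$

Two further uses of (3.2) give

$$(x_i+h_i)^2-\frac{x_i}{t_i}=h_i^2+x_it_i=1+(h_i-t_i)^2\le1+\kappa_p.$$

Subtracting (3.5) from (3.6), we obtain

$$2\|HQ_V\|_*-\|H\|_F^2-2\langle Z,H\rangle\le(1+\kappa_p)r+\frac{m\zeta\epsilon}2.$$

The same argument applies to $\|Q_UH\|_*$, with $c_i=\|P_Uu_i\|_2$ and $\sum_i\|Mv_i\|_2^2\le\|M\|_F^2$. □

**Definition 3.3** *The pair $(\mathcal A,M)$ has the trapping property with positive constants $(a,\beta,c,K)$ if $a^2>4\beta c$ and, for all $\epsilon>0$, $\zeta\in(0,1]$ and $X=M+H$,*

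$$\langle Z(\epsilon,X),H\rangle\ge a\sqrt r\|H\|_F-K\sqrt r\|\mathcal A(H)\|_2-\beta r\epsilon-\frac c\epsilon\|H\|_F^2-\frac{m\zeta\epsilon}4. \tag{3.7}$$

If $\mathcal A(H)=0$ and $\zeta$ is small, the right side of (3.7) is positive on the sphere $\|H\|_F=a\sqrt r\,\epsilon/(2c)$. Thus the negative gradient points into that sphere. Positivity is not required close to $M$ or far from it.

**Theorem 3.1** *Let $p\in[0,1)$ and $\eta>0$. There are positive constants $c_0,a,\beta,c,K$, depending only on $p$ and $\eta$, such that the following holds. If $\mathcal A$ is Gaussian,*

$$r\le c_0n\qquad\text{and}\qquad q\ge(1+\eta)(1+\kappa_p)\,r(\sqrt m+\sqrt n)^2,$$

*then $(\mathcal A,M)$ has the trapping property with constants $(a,\beta,c,K)$, with probability at least $1-e^{-c_0rn}$.*

**Proof.** Apply Theorem 2.1 with $K^2=(1+\eta)(1+\kappa_p)$ and $a^2=(1+\eta/2)(1+\kappa_p)$. Substituting (2.3) into (3.4) gives (3.7) with

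$$c=1-p,\qquad \beta=\frac{1+\kappa_p}{4(1-p)}.$$

Finally, $4\beta c=1+\kappa_p<a^2$. □

For general ranks we compare directly with the nuclear norm. Each singular value of $M$ contributes a gain. If it is large relative to $\epsilon$, the penalty has a reduced slope there. If it is small, a subgradient of the nuclear norm can be rotated at little cost.

**Theorem 3.2** *Let $p\in[0,1)$ and $\nu\in(0,1)$. There are positive constants $c_0,a,\beta,c,K$, depending only on $p$ and $\nu$, such that the following holds. If $\mathcal A$ is Gaussian,*

$$n\ge1/c_0,\qquad r\le(1-\nu)m\qquad\text{and}\qquad q\ge q_*-c_0rn,$$

*then $(\mathcal A,M)$ has the trapping property with constants $(a,\beta,c,K)$, with probability at least $1-e^{-c_0rn}$.*

**Proof.** By orthogonal invariance, we may assume that $M$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_r\ge0$, followed by zeros. Put

$$\ell:=1-\varphi(1)\in(0,1),\qquad t:=2^{-26}\ell\nu^8,\qquad\xi:=\nu^4t/64.$$

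For $j=0,\dots,r$, define

$$\mathcal W_j:=\{W:\ \|W\|\le1,\ \ W_{ii}=1\ (i\le j),\ \ W_{ii}\ge1-t^2/2\ (j<i\le r)\}.$$

Let $\mathcal D_j$ be the set of diagonal $m\times n$ matrices $\Psi$ with $\Psi_{ii}\in[t,1]$ for $i\le j$, $\Psi_{ii}\in[0,1]$ for $j<i\le r$, and $\Psi_{ii}=0$ for $i>r$. Set

$$N_j(H):=\min_{\Psi\in\mathcal D_j}\ \max_{W\in\mathcal W_j}\langle W-\Psi,H\rangle.$$

Let $\lambda$ attain the minimum in (1.2). Appendix B proves that, for $n$ large in terms of $p$ and $\nu$,

$$q_*\le13rn,\qquad \frac{\nu^2}4\sqrt n\le\lambda\le4\sqrt n,\qquad\omega(\lambda N_j)\le\sqrt{q_*-2\xi rn}. \tag{3.8}$$

Take $q_0:=q_*-\xi rn$ and require $c_0\le\xi$, so that $q_0\le q$. By (3.8),

$$\sqrt{q_0}-\omega(\lambda N_j)\ge\frac{\xi rn}{2\sqrt{13rn}}\ge\frac\xi8\sqrt{rn}.$$

Apply Lemma 2.1 to each $\lambda N_j$ with $y=\xi\sqrt{rn}/32$. If $c_0$ is small enough, then $n\ge1/c_0$ ensures (3.8), $y\ge1$ and $(r+1)e^{-y^2/2}\le e^{-c_0rn}$. With the required probability, all $j$ and $H$ then satisfy

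$$N_j(H)\ge a\sqrt r\|H\|_F-K\sqrt r\|\mathcal A(H)\|_2,\qquad a:=\frac\xi{64},\quad K:=\frac{15}{\nu^2}. \tag{3.9}$$

Now fix $\epsilon$, $\zeta$ and $X=M+H$, and let $\psi(\sigma):=1-\varphi(\sigma/\epsilon)$. By (3.1), the matrix $T:=Z(\epsilon,X)+\psi[X]$ satisfies $\|T\|\le1$ and $\langle T,X\rangle\ge\|X\|_*-m\zeta\epsilon/4$. Lemma 3.1(1) gives $\|\psi[X]-\psi[M]\|_F\le\|H\|_F/\epsilon$. Hence

$$\langle Z(\epsilon,X),H\rangle\ge\|X\|_*-\|M\|_*-\langle\psi[M],H\rangle-\frac{\|H\|_F^2}\epsilon-\frac{m\zeta\epsilon}4. \tag{3.10}$$

Let $j$ be the number of indices with $\psi(\sigma_i)\ge t$. Then $\psi[M]\in\mathcal D_j$. Since $\psi$ is concave and increasing, $\psi(\sigma)\ge\ell\min\{1,\sigma/\epsilon\}$. Thus $\sigma_i\le t\epsilon/\ell$ for $i>j$. For every $W\in\mathcal W_j$,

$$\|X\|_*-\|M\|_*\ge\langle W,H\rangle-\sum_{i\le r}\sigma_i(1-W_{ii})\ge\langle W,H\rangle-\frac{t^3}{2\ell}r\epsilon.$$

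Maximize over $W$ and combine with (3.9) and (3.10). This proves (3.7) with $c=1$ and $\beta=t^3/(2\ell)$. Finally,

$$a^2=2^{-24}\nu^8t^2>2^{-25}\nu^8t^2=4\beta c.\qquad\square$$

## 4. The Majorization Method for the Smoothing Model

We allow measurement errors, so that $b=\mathcal A(M)+e$. Given $\theta\in(0,1)$ and $\epsilon_k>0$, put

$$\tau_k:=\theta\epsilon_k(\epsilon_k/2)^{1-p},\qquad\rho_k:=\frac{(\epsilon_k/2)^{p-1}}{\zeta\epsilon_k}.$$

The smoothing model at iteration $k$ has the objective

$$F_k(X):=\frac12\|\mathcal A(X)-b\|_2^2+\tau_k\Phi(\epsilon_k,X).$$

By Lemma 3.1(2), the function

$$\hat F_k(X):=\frac12\|\mathcal A(X)-b\|_2^2+\tau_k\Big[\Phi(\epsilon_k,X^k)+\langle\nabla_X\Phi(\epsilon_k,X^k),X-X^k\rangle+\frac{\rho_k}2\|X-X^k\|_F^2\Big]$$

majorizes $F_k$ and agrees with it at $X^k$. This is the form of majorization in $X$ used in [1].

**The majorization method**

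**Step 0** Choose $X^0$, $\epsilon_0>0$ and $\theta,\zeta\in(0,1)$. Set $k:=0$.

**Step 1** Let $X^{k+1}$ minimize $\hat F_k$. Equivalently, solve

$$\mathcal A^*(\mathcal A(X^{k+1})-b)+\theta\epsilon_kZ(\epsilon_k,X^k)+\frac\theta\zeta(X^{k+1}-X^k)=0. \tag{4.1}$$

**Step 2** Set $\epsilon_{k+1}:=(1-\theta\zeta)\epsilon_k$, increase $k$ by one, and return to Step 1.

An iteration needs one singular value decomposition and one linear solve. The coefficient matrix of the linear system does not depend on $k$.

For exact data $\mathcal B(M)$ from a linear operator $\mathcal B$, we also consider the *projected variant*. It starts from $X^0$ with $\mathcal B(X^0)=\mathcal B(M)$ and replaces (4.1) by

$$X^{k+1}=X^k-\zeta\epsilon_kP_{\ker\mathcal B}\,Z(\epsilon_k,X^k). \tag{4.2}$$

This corresponds to the update with $\tau=0$ in [1].

**Theorem 4.1** *(1) For the majorization method, the sequence $\{F_k(X^k)\}$ is nonincreasing.*

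*Suppose further that $(\mathcal A,M)$ has the trapping property with constants $(a,\beta,c,K)$, and put $D:=a/(2c)$. There is $\theta_0>0$, depending only on these constants, such that the following statements hold whenever*

$$0<\theta\le\theta_0,\qquad0<\zeta\le\theta r/m,\qquad\|X^0-M\|_F\le D\sqrt r\,\epsilon_0. \tag{4.3}$$

*(2) If $\|\mathcal A\|\le4\sqrt{m/r}$, then the majorization method satisfies*

$$\|X^k-M\|_F\le D\sqrt r\,\epsilon_k=D\sqrt r\,\epsilon_0(1-\theta\zeta)^k \tag{4.4}$$

*for every $k$ with $\|e\|_2\le\theta\sqrt r\,\epsilon_k$.*

*(3) For every $\mathcal B$ with $\ker\mathcal B\subset\ker\mathcal A$, the projected variant satisfies (4.4) for all $k$.*

**Proof.** (1) Majorization gives $F_k(X^{k+1})\le\hat F_k(X^{k+1})\le F_k(X^k)$. Moreover,

$$\tau_kf_{\epsilon_k}'(\sigma)=\theta\min\{\epsilon_k,\sigma/\zeta\}\,\varphi(\sigma/\epsilon_k)$$

is nondecreasing in $\epsilon_k$. Hence $F_{k+1}\le F_k$ pointwise.

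(2) Put

$$\gamma:=\frac{a^2}{4c}-\beta>0,\qquad K':=\frac12+(1+4K)^2+\frac{(1+K)^2}2,\qquad\theta_0:=\min\Big\{\frac12,\frac1{2c},\frac{2\gamma}{K'+2D^2}\Big\}.$$

Since $\epsilon_k$ decreases, it suffices to show that (4.4) and $\|e\|_2\le\theta\sqrt r\epsilon_k$ at index $k$ imply (4.4) at index $k+1$. Abbreviate

$$\epsilon=\epsilon_k,\quad Z=Z(\epsilon,X^k),\quad H=X^k-M,\quad H^+=X^{k+1}-M,\quad\Delta=H^+-H.$$

Also write $d:=\|H\|_F/(\sqrt r\epsilon)\in[0,D]$ and $y:=\|\mathcal A(H^+)\|_2$.

Taking the inner product of (4.1) with $(2\zeta/\theta)H^+$ gives

$$\|H^+\|_F^2-\|H\|_F^2+\|\Delta\|_F^2\le-2\zeta\epsilon\langle Z,H^+\rangle-\frac{2\zeta}\theta(y^2-\|e\|_2y). \tag{4.5}$$

We have $\|Z\|_F\le\sqrt m$ and $\|\mathcal A(H)\|_2\le y+4\sqrt{m/r}\|\Delta\|_F$. Thus (3.7) and $m\zeta\le\theta r$ imply

$$\langle Z,H^+\rangle\ge r\epsilon\Big(ad-\beta-cd^2-\frac\theta4\Big)-K\sqrt r\,y-(1+4K)\sqrt m\|\Delta\|_F.$$

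Substitute this into (4.5). The terms involving $\Delta$ and $y$ are bounded by completing squares:

$$2\zeta\epsilon(1+4K)\sqrt m\|\Delta\|_F-\|\Delta\|_F^2\le\zeta\theta r\epsilon^2(1+4K)^2,$$

$$\frac{2\zeta}\theta\big((K\theta\sqrt r\epsilon+\|e\|_2)y-y^2\big)\le\zeta\theta r\epsilon^2\frac{(1+K)^2}2.$$

It follows that

$$\frac{\|H^+\|_F^2}{r\epsilon^2}\le d^2-2\zeta(ad-\beta-cd^2)+\zeta\theta K'. \tag{4.6}$$

The function $d^2-2\zeta(ad-\beta-cd^2)$ is convex. At $d=D$ it equals $D^2-2\zeta\gamma$. At $d=0$ it equals $2\zeta\beta$, which is no larger, because $\beta+\gamma=cD^2$ and $\zeta\le1/(2c)$. Therefore

$$\frac{\|H^+\|_F^2}{r\epsilon^2}\le D^2-2\zeta\gamma+\zeta\theta K'\le D^2(1-2\theta\zeta)\le D^2(1-\theta\zeta)^2.$$

This completes the induction.

(3) Here $H\in\ker\mathcal B\subset\ker\mathcal A$ at every iteration. From (4.2),

$$\|H^+\|_F^2\le\|H\|_F^2-2\zeta\epsilon\langle Z,H\rangle+\zeta^2\epsilon^2m.$$

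Applying (3.7) with $\mathcal A(H)=0$ gives (4.6), and the same induction applies. □

The choice $\zeta=\theta/m$ is admissible for every rank. The last condition in (4.3) holds for any $X^0$ once $\epsilon_0$ is large enough. With exact data and this $\zeta$, the error is at most $\delta$ after $\lceil m\theta^{-2}\log(D\sqrt r\epsilon_0/\delta)\rceil$ iterations. With $e\ne0$ and $\theta\sqrt r\epsilon_0\ge\|e\|_2$, the last iterate covered by part (2) has error at most $2D\|e\|_2/\theta$.

## 5. An Application to Recovery from Gaussian Measurements

### 5.1 Recovery below the nuclear norm transition

We say that *linear recovery holds with constants $(\theta_0,D)$* if both statements below are true for all parameters and starting points satisfying (4.3).

- For every $e$, the majorization method satisfies (4.4) as long as $\|e\|_2\le\theta\sqrt r\epsilon_k$. In particular, $X^k\to M$ linearly when $e=0$.
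- For every $\mathcal B$ with $\ker\mathcal B\subset\ker\mathcal A$, the projected variant satisfies (4.4) for all $k$.

The error $e$ and the operator $\mathcal B$ may depend on $\mathcal A$ and $M$. Thus an adversary may append arbitrary exact measurements and then mix all the equations by an invertible map.

**Theorem 5.1** *Let $p\in[0,1)$ and $\eta>0$. There are positive constants $c_0,\theta_0,D$, depending only on $p$ and $\eta$, with the following property. Let $M$ be a fixed matrix of rank at most $r$, where $r\le\min\{m,c_0n\}$, and let $\mathcal A$ be Gaussian with*

$$q\ge(1+\eta)(1+\kappa_p)\,r(\sqrt m+\sqrt n)^2.$$

*Then linear recovery holds with constants $(\theta_0,D)$, with probability at least $1-2e^{-c_0rn}$.*

**Proof.** Take $c_0\le1/2$ as in Theorem 3.1. Whenever $q\ge rn/2$, (2.1) gives

$$\|\mathcal A\|\le1+2\sqrt{mn/q}\le4\sqrt{m/r} \tag{5.1}$$

with probability at least $1-e^{-mn/2}$. Apply Theorem 4.1 on the intersection of this event with the event of Theorem 3.1. □

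Since $\kappa_0=0$, the logarithmic penalty needs only $(1+\eta+o(1))\,r(m+n-r)$ measurements when $m=o(n)$. This holds for every rank $1\le r\le m$. Over the whole range $0\le p\le1/2$, the bound varies by less than $2.1\%$.

**Theorem 5.2** *Let $p\in[0,1)$ and $\nu\in(0,1)$. There are positive constants $c_0,\theta_0,D$, depending only on $p$ and $\nu$, with the following property. Let $n\ge1/c_0$, let $M$ be a fixed matrix of rank $r\le(1-\nu)m$, and let $\mathcal A$ be Gaussian with*

$$q\ge q_*-c_0rn.$$

*Then linear recovery holds with constants $(\theta_0,D)$, with probability at least $1-2e^{-c_0rn}$. If also $q\le q_*-c_0rn/2$, then Problem (1.1) fails to recover $M$ with probability tending to one as $n\to\infty$.*

**Proof.** Take $c_0\le1/2$ as in Theorem 3.2. Since $q_*\ge rn$, the bound (5.1) applies. The first assertion follows from Theorems 3.2 and 4.1. The second is the result of [3] stated after (1.2). □

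### 5.2 Global optimality of the limit

For $0<p\le1/2$ and low rank, the method also solves the constrained nonconvex model globally.

**Corollary 5.3** *Let $0<p\le1/2$. There are positive constants $c_0,\theta_0,D$, depending only on $p$, with the following property. Suppose that $M$ is fixed of rank at most $r\le\min\{m,c_0n\}$, and that $\mathcal A$ is Gaussian with $q\ge1.03\,r(\sqrt m+\sqrt n)^2$. With probability at least $1-2e^{-c_0rn}$, linear recovery holds with constants $(\theta_0,D)$, and $M$ is the unique global minimizer of*

$$\text{minimize }\ \|X\|_p^p\quad\text{subject to }\ \mathcal A(X)=\mathcal A(M).$$

**Proof.** Work on the event where (5.1) holds and (2.3) holds with $K^2=1.03$ and $a^2=1.025>50/49$. By (3.3), linear recovery follows as in Theorems 3.1 and 5.1.

Put $\Lambda:=\max_{0\le x\le2}x^{1-p}(2-x)$. For all $x,y\ge0$,

$$2x-x^2\le\Lambda x^p,\qquad2x\sqrt{1+y^2}-x^2-y^2\le\frac{50}{49}+\Lambda(x^p-y^p). \tag{5.2}$$

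The first inequality follows from the definition of $\Lambda$. The second is proved in Appendix C.

Let $X=M+H$ and $s>0$. Choose $W$ with $\|W\|\le1$, $WP_V=0$ and $\langle W,X\rangle=\|XQ_V\|_*=\|HQ_V\|_*$. Since $MW^T=0$,

$$(M+sW)(M+sW)^T\preceq MM^T+s^2I.$$

Write $x_i=\sigma_i(X)/s$ and $y_i=\sigma_i(M)/s$. Von Neumann's trace inequality gives

$$2s\|HQ_V\|_*-\|H\|_F^2=2\langle M+sW,X\rangle-\|X\|_F^2-\|M\|_F^2\le s^2\sum_i\big(2x_i\sqrt{1+y_i^2}-x_i^2-y_i^2\big).$$

The transposed argument gives the same bound for $\|Q_UH\|_*$. Use the second inequality of (5.2) for $i\le r$ and the first for $i>r$. We obtain

$$2sL(H)-\|H\|_F^2\le\frac{50}{49}rs^2+\Lambda s^{2-p}\big(\|X\|_p^p-\|M\|_p^p\big).$$

If $\mathcal A(H)=0$ and $H\ne0$, take $s=\|H\|_F/(a\sqrt r)$. By (2.3), the left side is at least $a^2rs^2$. Hence $\|X\|_p^p>\|M\|_p^p$. □

## 6. Concluding Remarks

For Gaussian measurements, a monotone majorization method turns the nonconvexity of the l₂-l_p model into a provable saving. At small rank fractions and $p\le1/2$, it saves roughly one third to one half of the measurements required by the nuclear norm. For every $p<1$ and rank fractions bounded away from one, it saves a positive proportion in large dimensions, although the constant proved in Theorem 5.2 is very small.

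Three questions are left open here. For square matrices, Theorem 5.1 remains a factor of about two above the degrees of freedom. Our proof does not cover the smoothing $(\sigma^2+\epsilon^2)^{p/2}$ or the adaptive update of $\epsilon$ in [1]. It also does not cover entrywise sampling, for which (2.3) generally fails on matrices supported at one unobserved entry.

## References

[1] Y. Lu, L. Zhang and J. Wu, A smoothing majorization method for l₂-l_p matrix minimization, preprint, 2013.

[2] B. Recht, M. Fazel and P.A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, SIAM Rev., 52 (2010), pp. 471-501.

[3] D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference, 3 (2014), pp. 224-294.

[4] D.L. Donoho, M. Gavish and A. Montanari, The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising, Proc. Natl. Acad. Sci. USA, 110 (2013), pp. 8405-8410.

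[5] D.L. Donoho and M. Gavish, Minimax risk of matrix denoising by singular value thresholding, Ann. Statist., 42 (2014), pp. 2413-2440.

[6] M. Malek-Mohammadi, M. Babaie-Zadeh and M. Skoglund, Performance guarantees for Schatten-p quasi-norm minimization in recovery of low-rank matrices, Signal Process., 114 (2015), pp. 225-230.

[7] K. Mohan and M. Fazel, Iterative reweighted algorithms for matrix rank minimization, J. Mach. Learn. Res., 13 (2012), pp. 3441-3473.

[8] M.J. Lai, Y. Xu and W. Yin, Improved iteratively reweighted least squares for unconstrained smoothed l_q minimization, SIAM J. Numer. Anal., 51 (2013), pp. 927-957.

[9] C. Kümmerle and J. Sigl, Harmonic mean iteratively reweighted least squares for low-rank matrix recovery, J. Mach. Learn. Res., 19 (2018).

[10] C. Kümmerle, T. Masak and D. Stöger, Tight majorizations and convergence rates of nuclear norm minimization IRLS, arXiv:2608.23765, 2026.

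[11] A.D. McRae and R.Y. Zhang, Sharp recovery and landscape guarantees for the nonconvex matrix LASSO, arXiv:2604.19381, 2026.

[12] X. Wu, J.F. Cai, Z. Xu and Z. Yang, Rank-optimal sample complexity of Riemannian Gauss-Newton for low-rank matrix recovery, arXiv:2611.01542, 2026.

[13] E. Romanov and M. Gavish, Near-optimal matrix recovery from random linear measurements, arXiv:1705.09958, 2017.

[14] R. Berthier, A. Montanari and P.M. Nguyen, State evolution for approximate message passing with non-separable functions, Inf. Inference, 9 (2020), pp. 33-79.

[15] D.L. Donoho, I. Johnstone and A. Montanari, Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising, IEEE Trans. Inform. Theory, 59 (2013), pp. 3396-3433.

[16] L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long, Does l_p-minimization outperform l₁-minimization?, arXiv:1501.03704, 2015.

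[17] M.A. Khajehnejad, W. Xu, A.S. Avestimehr and B. Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, IEEE Trans. Inform. Theory, 61 (2015), pp. 5116-5128.

[18] L. Chen and Y. Gu, The convergence guarantees of a non-convex approach for sparse recovery, IEEE Trans. Signal Process., 62 (2014), pp. 3754-3767.

[19] H. Mohimani, M. Babaie-Zadeh, I. Gorodnitsky and C. Jutten, Sparse recovery using smoothed l⁰ (SL0): convergence analysis, arXiv:1001.5073, 2010.

[20] K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317-366.

[21] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, pp. 84-106.

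[22] J.W. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix, Ann. Probab., 13 (1985), pp. 1364-1368.

[23] A.S. Lewis, Derivatives of spectral functions, Math. Oper. Res., 21 (1996), pp. 576-588.

## Appendix A.

We prove (3.3). Fix $x\ge0$, and let

$$w:=h_0(x)=\frac{\sqrt{x^2+4}-x}2,\qquad\text{so that}\qquad x=\frac1w-w.$$

By concavity of $\operatorname{arsinh}$, the function $k\mapsto k\operatorname{arsinh}(x/(2k))$ is nondecreasing. Hence $h:=h_p(x)$ is nondecreasing in $p$, and $h\ge w$. It follows that $x+2h\ge w+1/w\ge2$. Thus $t:=t_p(x)$ exists, and $t\le w\le h$.

Let $d\ge0$. If $h\le d$, then $h-t\le d$ trivially. Suppose that $h>d$. Since $t+1/t$ decreases on $(0,1]$, the inequality $h-t\le d$ is equivalent to

$$\frac1{h-d}-(h-d)\ge x+2d. \tag{A.1}$$

The left side of (A.1) decreases with $h$.

First take $d=p$. We have $h\le\varphi(x/2)=w^{1-p}\le p+(1-p)w$. The left side of (A.1) is therefore at least

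$$\frac1{(1-p)w}-(1-p)w\ge x+p\Big(\frac1w+w\Big)\ge x+2p.$$

This proves $\kappa_p\le p^2$.

Next take $d=1/7$ and $p\le1/2$. By monotonicity, it suffices to check (A.1) for $p=1/2$. In this case $x=(h^{-2}-h^2)/2$. The left side of (A.1) minus the right side equals

$$\frac7{7h-1}-\frac1{2h^2}-\frac9{14}+\frac{(1-h)^2}2=\frac{7(1-h)(3h-1)^2+2h^2}{14h^2(7h-1)}+\frac{(1-h)^2}2.$$

This is positive for $1/7<h\le1$, so $\kappa_p\le1/49$.

## Appendix B.

We prove (3.8). Let $\Gamma$ be a $k\times l$ standard Gaussian matrix with $k,l\le n$. From $\|\Gamma\|_F^2\le\|\Gamma\|_*\|\Gamma\|$ and the Cauchy–Schwarz inequality,

$$kl/2\le(\mathbb E\|\Gamma\|_F)^2\le\mathbb E\|\Gamma\|_*\;\mathbb E\|\Gamma\|.$$

By (2.1), it follows that

$$\mathbb E\|\Gamma\|_*\ge\frac{kl}{4\sqrt n}. \tag{B.1}$$

*Bounds on $q_*$ and $\lambda$.* Integrating the tail bound (2.1) gives

$$\mathbb E\sum_i(\sigma_i(G')-3\sqrt n)_+^2\le2me^{-n/2}\le2.$$

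Testing (1.2) at $3\sqrt n$ shows that $q_*\le13rn$. Since $r\lambda^2\le q_*$, we have $\lambda\le4\sqrt n$.

At the minimizer of (1.2), the right derivative is nonnegative. Hence

$$r\lambda\ge\mathbb E\sum_i(\sigma_i(G')-\lambda)_+\ge\mathbb E\|G'\|_*-(m-r)\lambda.$$

Since $m-r\ge\nu m$ and $n-r\ge\nu n$, (B.1) gives $\lambda\ge\nu^2\sqrt n/4$.

*Construction of $W$.* Fix $j$, and partition $G$ after its first $r$ rows and columns:

$$G=\begin{pmatrix}G_{00}&G_{01}\\G_{10}&G_{11}\end{pmatrix}.$$

Let $C$ be obtained from $G_{11}/\lambda$ by truncating its singular values at one. Let $\Gamma$ be $G_{01}$ with its first $j$ rows replaced by zeros. Let $Y=U_\Gamma V_\Gamma^T$ be formed from the singular vectors of $\Gamma$ with positive singular values. The first $j$ rows of $Y$ vanish, and $\langle G_{01},Y\rangle=\|\Gamma\|_*$. Define

$$W_0:=\begin{pmatrix}I_r&0\\0&C\end{pmatrix},\qquad O:=\begin{pmatrix}I-(1-\cos t)YY^T&\sin t\;Y\\-\sin t\;Y^T&I-(1-\cos t)Y^TY\end{pmatrix},\qquad W:=W_0O.$$

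The matrix $O$ rotates at most $r$ orthogonal planes through the angle $t$. Consequently,

$$W\in\mathcal W_j,\qquad\|W-W_0\|_F^2\le\|O-I\|_F^2\le2rt^2. \tag{B.2}$$

The definition of $N_j$ gives

$$\omega(\lambda N_j)\le\Big(\mathbb E\max_{\Psi\in\mathcal D_j}\|G-\lambda(W-\Psi)\|_F^2\Big)^{1/2}. \tag{B.3}$$

*Estimate of the distance.* Put $R:=G-\lambda(W_0-\Psi)$, partitioned in the same way. Then

$$\|G-\lambda(W-\Psi)\|_F^2=\|R\|_F^2-2\lambda\langle R,W-W_0\rangle+\lambda^2\|W-W_0\|_F^2. \tag{B.4}$$

By (1.2), $\mathbb E\|G-\lambda W_0\|_F^2=q_*$. Expand the first $r$ diagonal entries of $R$, and use $(1-\Psi_{ii})^2\le1-t$ for $i\le j$ and $\mathbb E|N(0,1)|\le1$. This gives

$$\mathbb E\max_\Psi\|R\|_F^2\le q_*+2\lambda r-\lambda^2tj. \tag{B.5}$$

Block multiplication gives

$$\langle R,W-W_0\rangle=\sin t\,\big(\|\Gamma\|_*-\langle G_{10},CY^T\rangle\big)-(1-\cos t)\big(\langle R_{00},YY^T\rangle+\langle R_{11},CY^TY\rangle\big).$$

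For all $\Psi\in\mathcal D_j$,

$$\langle R_{00},YY^T\rangle\le\langle G_{00},YY^T\rangle,\qquad\langle R_{11},CY^TY\rangle\le r\|G_{11}\|.$$

By independence of the blocks, $\langle G_{00},YY^T\rangle$ and $\langle G_{10},CY^T\rangle$ have mean zero. Also, (B.1) gives $\mathbb E\|\Gamma\|_*\ge\nu(r-j)\sqrt n/4$. Using $2\sin t\ge t$, $2(1-\cos t)\le t^2$ and (2.1), we obtain

$$\mathbb E\max_\Psi\{-2\lambda\langle R,W-W_0\rangle\}\le-\frac{\lambda t\nu(r-j)\sqrt n}4+2\lambda t^2r\sqrt n. \tag{B.6}$$

Combine (B.2) and (B.4)–(B.6) with the bounds on $\lambda$:

$$\mathbb E\max_\Psi\|G-\lambda(W-\Psi)\|_F^2\le q_*-\frac{\nu^4t}{16}rn+40t^2rn+8r\sqrt n.$$

Here $\nu^4t/16=4\xi$ and $40t^2\le\xi$. For $n\ge64/\xi^2$, the right side is at most $q_*-2\xi rn$. Together with (B.3), this proves (3.8).

## Appendix C.

We prove the second inequality in (5.2). Its left side equals $1-(\sqrt{1+y^2}-x)^2$, so it is immediate if $x\ge y$. Otherwise write $x=y(1-v)$ with $0<v\le1$. Since $\sqrt{1+y^2}-y\le1/(2y)$,

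$$(\sqrt{1+y^2}-x)^2\ge(y-x)^2+1-x/y=y^2v^2+v.$$

Since $p\le1/2$,

$$1-(1-v)^p\le1-\sqrt{1-v}\le\frac{v+v^2}2.$$

It therefore suffices to prove

$$E:=\Lambda y^p\,\frac{v+v^2}2-y^2v^2-v\le\frac1{49}.$$

For $0\le z\le2$,

$$z^{1-p}y^p(2-z)\le\max\{z,y\}(2-z)\le\max\{1,2y\}\le1+y^2.$$

Hence $\Lambda y^p\le1+y^2$. If $y\le1$, this gives $E\le(1-y^2)(v^2-v)/2\le0$.

Now let $y\ge1$. We have $\Lambda\le\max\{1,\max_{0\le z\le1}\sqrt z(2-z)\}<1.1$. Put $k:=0.55\sqrt y$. Then $k\le0.55y^2$ and $k-1\le k^2/4\le0.08y$. Therefore

$$E\le(k-1)v-(y^2-k)v^2\le0.08\,yv-0.45\,(yv)^2\le\frac{0.0064}{1.8}<\frac1{49}.$$
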